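Claude

*Autonomous unpublished manuscript*

# SOLUTION BOUNDS AND WEAK CONVEXITY IN THE FRANK-WOLFE THEOREM WITH ONE NONLINEAR CONSTRAINT

**ABSTRACT**

A polynomial is weakly convex if it is the sum of a convex polynomial and an arbitrary quadratic function. We minimize such a polynomial subject to linear constraints and one further inequality, given by a weakly convex polynomial with an affine minorant. We prove that every feasible problem of this form with finite infimum has an optimal solution, and that for rational data it has one of norm at most $2^{\mathrm{poly}(L)}$. The input length $L$ counts the degree in unary and includes a bound on the negative curvature, which may be omitted when the degree is fixed. This strengthens the theorem of Luo and Zhang for one convex quadratic constraint, as well as its recent extension to one convex polynomial constraint. We show that the affine minorant cannot be dispensed with, and that the solution bound fails for two convex quartic constraints. For an arbitrary number of convex polynomial constraints, with auxiliary variables allowed, we determine exactly which quadratic objective functions attain every finite infimum.

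**KEY WORDS:** Frank-Wolfe theorem, weakly convex polynomial, attainment, solution bound.

## 1 Introduction

A minimization problem over an unbounded set may have a finite infimum and no optimal solution. It may also have optimal solutions, all so far from the origin that none can be written down, even approximately, with polynomially many digits. This paper identifies a class of nonconvex problems for which neither can happen.

The problems have the form

$$
\text{(P)}\qquad \begin{array}{ll}\text{minimize} & f_0(x)\\ \text{subject to} & f_i(x)\le 0,\quad i=1,\dots,m,\\ & Ax\le b,\end{array}
$$

where the $f_i$ are polynomials on $\Re^n$. Suppose that (P) is feasible and bounded below. Frank and Wolfe [3] proved that the infimum is attained if $m=0$ and $f_0$ is quadratic. Luo and Zhang [6, Theorem 2] showed that one convex quadratic constraint may be added, and gave an example in which two destroy attainment. Belousov and Klatte [1] proved attainment for every $m$ when all the polynomials, including $f_0$, are convex. They conjectured that the single constraint in the theorem of Luo and Zhang may be any convex polynomial. Lee, Li and Pham [5] have recently proved this conjecture.

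These theorems do not bound the size of an optimal solution. For rational data and $m=0$, a singly exponential bound is due to Vavasis [10] when $f_0$ is quadratic, and to Slot, Steurer and Wiedmer [9] when $f_0$ is a convex polynomial. For general quartic objectives every minimizer can be doubly exponentially large; see [9].

We call a polynomial $f$ *weakly convex* if $f+\frac{\kappa}{2}\|x\|^2$ is convex for some $\kappa\ge0$. An *affine minorant* of $f$ is an affine function that nowhere exceeds $f$. Every convex polynomial is weakly convex and has an affine minorant. The same is true of many nonconvex polynomials, such as $\|x\|^{2k}$ plus any polynomial of lower degree. We prove the following.

(1) Let $m=1$, let $f_0$ and $f_1$ be weakly convex, and let $f_1$ have an affine minorant. If (P) is feasible and bounded below, it has an optimal solution. For rational data it has one of norm at most $2^{\mathrm{poly}(L)}$, where the input length $L$ counts the degree in unary and $\kappa$ in binary. For fixed degree, $\kappa$ need not be counted (Theorem 1).

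(2) For every weakly convex polynomial $f$ without an affine minorant, attainment in (1) fails for some problem whose nonlinear constraint is $f(x)\le y$, with $y$ a new variable (Theorem 2).

(3) With a quadratic objective and two convex quartic constraints, optimal solutions may exist and all be doubly exponentially large (Example 1).

(4) For any number of convex polynomial constraints, a finite infimum is attained if $f_0=g-\tau^2$, where $\tau$ is affine and $g$ is a weakly convex polynomial bounded below on $\Re^n$ (Theorem 3). This leads to a complete list of the quadratic objectives that attain every finite infimum under such constraints, auxiliary variables being allowed (Theorem 4).

Result (1) contains [6, Theorem 2], the main theorem of [5], and the solution bound of [9]. It goes beyond [5] in three respects: the objective may have any degree, the feasible set need not be convex, and the conclusion is quantitative. To our knowledge, the bound is new even for a quadratic objective and one convex polynomial constraint. Result (4) extends the theorem on quasi-convex objectives in [6, Theorem 3].

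Several ideas are borrowed. The elimination of variables by parametric quadratic programming, followed by an application of Hoffman's error bound, is the plan of [6]. Qualitative superquadratic growth of convex polynomials, its use over polyhedra, and the passage to the face on which an affine multiplier is smallest appear in [5, Lemmas 2.6, 3.1 and 4.2]. An effective *quadratic* lower bound for convex polynomials is the main tool of [9]. We add an effective *superquadratic* bound, which is needed to dominate an indefinite quadratic term. We also replace the analysis of minimizing sequences by a fixed number of explicit improvement steps that do not use convexity.

Section 2 contains the growth estimates. Section 3 treats one nonlinear constraint, Section 4 treats many, and Section 5 states two remaining questions.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\partial_v$ is the derivative along $v$, and all projectors are orthogonal. A quadratic function is a polynomial of degree at most two.

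## 2 Weakly convex polynomials

We first fix the measure of size used in Sections 2 and 3. Let $d\ge3$ bound the degrees of the given polynomials, and let $\kappa\ge0$ be an integer such that adding $\frac\kappa2\|x\|^2$ makes each of them convex. For rational data, let $L_0$ be $n+d$ plus the total binary length of $A$, $b$ and the nonzero coefficients of the polynomials. Let $L$ be $L_0$ plus the binary length of $\kappa$. If each polynomial is either convex or quadratic, we can choose $\kappa$ so that $L=O(L_0)$.

The following convention lets us treat real and rational data together. A number, matrix, polyhedron, affine map or quadratic function is *controlled* if

- it belongs to a finite list depending only on the data, and
- for rational data, it has a rational description whose length is bounded by a fixed polynomial in $L$.

The letters $C,C_1,C_2,K,R$ denote controlled positive integers, and $C$ may change from one occurrence to the next. We use the following standard facts a bounded number of times; see [8] for the size estimates in (F1) and (F2).

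**(F1)** Sums, products and pseudo-inverses of controlled matrices are controlled, as are the projectors onto their kernels and ranges. The nonzero singular values of a controlled matrix lie in $[1/C,C]$.

**(F2)** A nonempty controlled polyhedron contains a controlled point, and the minimum of a controlled affine function over it is controlled if finite. The distance from any point to the polyhedron is at most $C$ times the largest constraint violation (Hoffman's bound [4]).

**(F3)** The numbers $C^d$ and $C^n$ are controlled. Hence the given polynomials, their homogeneous parts and their derivatives have controlled bounds on balls of controlled radius. A polynomial of degree at most $d$ in at most $\max\{n,2\}$ variables, bounded in absolute value by $1$ on the cube with sides $[0,\frac12]$, has coefficients bounded by $C$. This follows by interpolating in one variable at a time.

For a weakly convex polynomial $f$, let $r$ be the sum of its terms of degree at least three. Write

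$$
f(x)=r(x)+x^THx+c^Tx+c_0,\qquad V:=\{v:\partial_v r\equiv0\}, \tag{2.1}
$$

with $H$ symmetric, and let $S$ be the projector onto $V^\perp$. Then $r(x)=r(Sx)$.

**Lemma 1** *The projector $S$ is controlled, and for every $K$ there is a $C$ such that*

$$
r(x)\ge K\|Sx\|^2-C\qquad\text{for all }x. \tag{2.2}
$$

**Proof:** Let $B$ be the matrix that maps $v$ to the list of coefficients of $\partial_vr$, with zero rows omitted. Each monomial of $r$ contributes at most $n$ rows, so $B$ is controlled. Since $V=\ker B$, the projector $S$ is controlled and $\|Sx\|\le C\|Bx\|$.

The polynomial

$$
g(x):=f(x)+\tfrac\kappa2\|x\|^2-c^Tx-c_0
$$

is convex, with $g(0)=0$ and $\nabla g(0)=0$. Thus $g\ge0$. Fix $x$ and put

$$
T:=1+g(x),\qquad \rho:=T^{1/d},\qquad \eta:=T^{1/2-1/d}\ge1 .
$$

Let $w\in[0,\frac12]^n$. For $t,\sigma\in[0,\frac12]$, convexity gives

$$
0\le g(tx+\sigma\rho w)\le t\,g(x)+\sigma\, g(\rho w)\le CT .
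$$

By (F3), the coefficient of $t^i\sigma^j$ in $g(tx+\sigma w)$ is therefore at most $CT\rho^{-j}$ in absolute value. Consider

$$
\varphi(t):=\frac{\partial^2}{\partial\sigma^2}\,g(tx+\sigma w)\Big|_{\sigma=1}=w^T\nabla^2g(w+tx)\,w .
$$

Only terms with $j\ge2$ contribute, so the coefficients of $\varphi$ are bounded by $CT\rho^{-2}=C\eta^2$. Moreover, $\varphi\ge0$ by convexity, and $\varphi(0)\le C$. Evaluating at $t=\pm1/\eta$ gives

$$
0\le C\pm\frac{\varphi'(0)}{\eta}+C\eta^2\sum_{i=2}^d\eta^{-i},
$$

and hence $|\varphi'(0)|\le C\eta$.

Since $g-r$ is quadratic, $\varphi'(0)=w^T\nabla^2(\partial_xr)(w)\,w$. By Euler's identity, this polynomial in $w$ is obtained from $\partial_xr$ by multiplying each term of degree $k$ by $k(k-1)$. All terms of $\partial_xr$ have $k\ge2$. Applying (F3) in the variable $w$, we obtain $\|Bx\|\le C\eta$. Thus

$$
\|Sx\|\le C\,(1+g(x))^{1/2-1/d}\qquad\text{for all }x. \tag{2.3}
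$$

Now let $s=Sx$. If $r(s)\ge K\|s\|^2$, then (2.2) holds. Otherwise $1+g(s)\le C(1+\|s\|)^2$, and (2.3) applied at $s$ yields

$$
1+\|s\|\le C(1+\|s\|)^{1-2/d}.
$$

So $\|s\|\le C^{d/2}$. On this ball $r(s)-K\|s\|^2$ has a controlled lower bound, by (F3). **Q.E.D.**

The size of $\kappa$ enters our bounds only through Lemma 1. For fixed degree this dependence can be removed.

**Lemma 2** *For fixed $d$ and rational data, Lemma 1 remains true when "controlled" is defined with $L_0$ in place of $L$.*

**Proof:** We use $L_0$ throughout this proof, and keep the convex polynomial $g\ge0$ from above. For $2\le k\le d$ let

$$
D_k:=\{v:\ f(tv)\text{ has degree at most }k\text{ in }t\}.
$$

Then $D_d=\Re^n$, and $D_2=V$ by (2.2).

Suppose that $D_k$ is a controlled subspace, with $k\ge3$. On $D_k$ the degree $k$ part of $f$ equals $\phi(x)=\lim_{t\to\infty}g(tx)/t^k$, which is convex and nonnegative there. Its zero set in $D_k$ is $D_{k-1}$. For $v\in D_{k-1}$ and $x\in D_k$ we have $0\le\phi(x+tv)\le\frac12\phi(2x)$, so $\phi(x+tv)$ is constant in $t$. Hence

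$$
D_{k-1}=\{v\in D_k:\ \partial_v\phi=0\text{ on }D_k\}.
$$

As $d$ is fixed, downward induction shows that every $D_k$ is a controlled subspace.

Let $P_k$ project onto $D_k\cap D_{k-1}^\perp$, and put $\Delta_T:=\sum_{k=3}^dT^{1/k}P_k$. For fixed $x$ and $T\to\infty$,

$$
0\le g(\Delta_Tx)\le\frac1{d-2}\sum_{k=3}^d g\big((d-2)T^{1/k}P_kx\big)=O(T),
$$

while $(g-r)(\Delta_Tx)=O(T^{2/3})$. Expanding in powers of $T$, we therefore have

$$
r(\Delta_Tx)=T\,h(x)+\sum_{0\le\theta<1}T^\theta h_\theta(x), \tag{2.4}
$$

where the exponents $\theta$ are multiples of $1/d!$. The polynomials $h$ and $h_\theta$ have length polynomial in $L_0$. Also, $h(x)=\lim_{T\to\infty} g(\Delta_Tx)/T$ is convex and nonnegative, has only terms of degree at least three, and satisfies $h(\Delta_Tx)=Th(x)$.

The space $V_h:=\{v:\partial_vh\equiv0\}$ contains $V$ and is invariant under $\Delta_2$. It is then invariant under each $P_k$, which is a polynomial in $\Delta_2$. Now $h$ vanishes on $V_h$, whereas at a nonzero $v$ in the range of $P_k$ it equals the nonzero coefficient of $t^k$ in $f(tv)$. Thus $P_kV_h=\{0\}$ for all $k$, and $V_h=V$. Lemma 1, applied to $h$ with $\kappa=0$, gives

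$$
h(x)\ge2K\|Sx\|^2-C .
$$

Given $s\in V^\perp$, put $T=\max\{1,h(s)\}$ and write $s=\Delta_Ts'$ with $s'\in V^\perp$. Then $h(s')\le1$, so $\|s'\|\le C$. By (2.4),

$$
r(s)\ge h(s)-CT^{1-1/d!}\ge\tfrac12h(s)-C\ge K\|s\|^2-C .
$$

**Q.E.D.**

The next lemma describes the constraint functions that we admit.

**Lemma 3** *For a weakly convex polynomial $f$, written as in* (2.1)*, the following are equivalent.*

(a) *$f$ has an affine minorant.*

(b) *Every $v\in V$ satisfies $v^THv>0$ or $Hv=0$.*

(c) *There are a controlled affine function $y$ and a controlled projector $U$ such that $p:=f+y$ satisfies*

$$
p(x)=p(Ux)\ge\|Ux\|^2/C\qquad\text{for all }x. \tag{2.5}
$$

**Proof:** Assume (a). For $v\in V$,

$$
f(x+tv)=f(x)+t\,(2v^THx+c^Tv)+t^2\,v^THv .
$$

The minorant forces $v^THv\ge0$. If $v^THv=0$, the coefficient of $t$ must equal the slope of the minorant along $v$, whatever $x$ is. Hence $Hv=0$, and (b) holds.

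Assume (b), and let $U$ project onto $(V\cap\ker H)^\perp$. Write $Ux=s+v$, with $s=Sx$ and $v=(U-S)x\in V$. By (b), $H$ is positive definite on the range of $U-S$, so $v^THv\ge\|v\|^2/C_1$ by (F1). Consequently, for some $K$,

$$
x^THx=(s+v)^TH(s+v)\ge\frac{\|v\|^2}{2C_1}-K\|s\|^2 .
$$

Lemma 1 gives $r(x)\ge(K+1)\|s\|^2-C_2$. Thus $p(x):=r(x)+x^THx+C_2$ satisfies (2.5), and $y:=p-f$ is affine and controlled.

Finally, (c) gives the affine minorant $-y$. **Q.E.D.**

## 3 One nonlinear constraint case

Until Theorem 1 is proved, we assume that $m=1$, that $f_0$ and $f_1$ are weakly convex, and that $f_1$ has an affine minorant. Let $r_i$ and $S_i$ be associated with $f_i$ as in Section 2. By Lemma 3, problem (P) reads

$$
\begin{array}{ll}\text{minimize} & r_0(x)+q_0(x)\\ \text{subject to} & p(x)\le y(x),\quad Ax\le b,\end{array} \tag{3.1}
$$

where $q_0$ and $p-r_1$ are controlled quadratic functions, $y$ is a controlled affine function, and (2.5) holds.

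Let $E$ be the sum of the ranges of $S_0$ and $U$, and let $W$ project onto $E$. Both $r_0(x)$ and $p(x)$ depend only on $Wx$. By (F1), $\|u\|^2\le C(\|S_0u\|^2+\|Uu\|^2)$ on $E$. Together with (2.2) and (2.5), this shows that for every $K$ there is a $C$ with

$$
K\|u\|^2\le r_0(u)+Cp(u)+C\qquad\text{for all }u\in E. \tag{3.2}
$$

Our aim is to replace any feasible point by one of norm at most $C$ without increasing the objective. The first tool is a form of [6, Lemma 4] with size estimates. Its proof is the usual active set argument; compare [10].

**Lemma 4** *Let the polyhedron $X$, the quadratic function $q$ and the matrix $M$ be controlled. There is a finite family of controlled affine maps with the following property. Whenever $X_w:=\{x\in X:Mx=w\}$ is nonempty and $q$ is bounded below on it, $\Lambda(w)$ minimizes $q$ over $X_w$ for some map $\Lambda$ in the family. In particular, there is a minimizer of norm at most $C(1+\|w\|)$.*

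**Proof:** Write $X=\{x:Gx\le h\}$. A minimizer over $X_w$ exists by the Frank-Wolfe theorem. Choose one, $\bar x$, whose set $I$ of active inequalities is maximal. Let $Z$ project onto $\ker M\cap\ker G_I$. Then $\bar x$ solves the linear system

$$
Mx=w,\qquad G_Ix=h_I,\qquad Z\nabla q(x)=0. \tag{3.3}
$$

Let $\bar x+v$ be another solution. Then $Zv=v$ and $Z(\nabla^2q)v=0$, so $q$ is constant on the line $\bar x+\Re v$. If $Gv\ne0$, we could move along this line until a new inequality became active, contrary to the choice of $I$. So $Gv=0$, and every solution of (3.3) is a minimizer.

For each $I$, the least norm solution of (3.3) is given by a pseudo-inverse, and is a controlled affine function of $w$. **Q.E.D.**

**Lemma 5** *If* (3.1) *is feasible, it has a feasible point of norm at most $C$.*

**Proof:** Suppose first that the system $Uv=0$, $Av\le0$, $y(v)-y(0)=1$ is solvable. Take a controlled solution $v$ and a controlled point $x'$ with $Ax'\le b$. Since $f_1(x'+tv)=f_1(x')-t$, the point $x'+|f_1(x')|v$ is as required.

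Otherwise, by linear programming, $y$ is bounded above on each set $\{x:Ax\le b,\ Ux=w\}$. Let $x$ be feasible. Lemma 4 with $q=-y$ gives a feasible $x'$ with $Ux'=Ux$ and $\|x'\|\le C(1+\|Ux\|)$. By (2.5),

$$
\|Ux\|^2\le Cp(x')\le Cy(x')\le C(1+\|Ux\|).
$$

Hence $\|Ux\|\le C$ and $\|x'\|\le C$. **Q.E.D.**

We next treat the problem that remains once the nonlinear constraint has been substituted into the objective.

**Lemma 6** *Let the polyhedron $X\subseteq E$, the quadratic function $q$, the affine function $\ell$ and the number $\gamma$ be controlled. Suppose that $\ell\ge0$ on $X$ and that*

$$
\Phi(u):=r_0(u)+q(u)+\ell(u)p(u)
$$

*is bounded below on $X$. Then for every $u\in X$ with $\Phi(u)\le\gamma$ there is a $u'\in X$ with $\|u'\|\le C$ and $\Phi(u')\le\Phi(u)$.*

**Proof:** Let $\mu:=\min_X\ell\ge0$ and $X_0:=\{v\in X:\ell(v)=\mu\}$. Both are controlled. Write

$$
\Phi=\tilde r+\tilde q+(\ell-\mu)p,\qquad \tilde r:=r_0+\mu r_1,
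$$

where $\tilde q$ is a controlled quadratic function. Put $\tilde S=S_0$ if $\mu=0$. If $\mu>0$, then $\mu\ge1/C$, and we let $\tilde S$ project onto the sum of the ranges of $S_0$ and $S_1$. In both cases $\tilde r(x)=\tilde r(\tilde Sx)$, and by Lemma 1, for every $K$ there is a $C$ with

$$
\tilde r(x)\ge K\|\tilde Sx\|^2-C\qquad\text{for all }x. \tag{3.4}
$$

On each set $\{v\in X_0:\tilde Sv=s\}$, the functions $\Phi$ and $\tilde q$ differ by a constant. Lemma 4 therefore assigns to every $v\in X_0$ a point $v'\in X_0$ with

$$
\tilde Sv'=\tilde Sv,\qquad \tilde q(v')\le\tilde q(v),\qquad \|v'\|\le C(1+\|\tilde Sv\|). \tag{3.5}
$$

In particular,

$$
\tilde q(v)\ge-C(1+\|\tilde Sv\|^2)\qquad\text{for all }v\in X_0. \tag{3.6}
$$

Now let $u\in X$ satisfy $\Phi(u)\le\gamma$, and put $N:=\|u\|$ and $\delta:=\ell(u)-\mu\ge0$. We may assume that $N$ exceeds a controlled threshold, since otherwise $u'=u$ will do. The threshold will be raised finitely many times, and the other constants do not depend on it.

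Since $\ell(u)p(u)\ge0$, we have $r_0(u)\le CN^2$. So (3.2) gives $p(u)\ge N^2/C_1$ for large $N$. Since $\tilde r\ge-C$, we also have $\delta p(u)\le CN^2$. Thus $\delta\le C$.

By Hoffman's bound there is a $v\in X_0$ with $\|u-v\|\le C\delta$. Then $|\tilde q(u)-\tilde q(v)|\le C\delta N$, and for large $N$,

$$
\gamma\ge\Phi(u)\ge\tilde r(u)+\tilde q(v)+\frac{\delta N^2}{2C_1}. \tag{3.7}
$$

Combining (3.6), (3.7) and $\|\tilde Sv\|\le\|\tilde Su\|+C$, we get $\tilde r(u)\le C(1+\|\tilde Su\|^2)$. By (3.4), this forces $\|\tilde Su\|\le C$, and so $\|\tilde Sv\|\le C$.

It now follows from (F3) that

$$
|\tilde r(u)-\tilde r(v)|=|\tilde r(\tilde Su)-\tilde r(\tilde Sv)|\le C\delta .
$$

For large $N$, inequality (3.7) therefore yields $\Phi(u)\ge\tilde r(v)+\tilde q(v)=\Phi(v)$. The point $u':=v'$ from (3.5) has the required properties. **Q.E.D.**

These lemmas give the main result of the paper.

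**Theorem 1** *Let $m=1$, let $f_0$ and $f_1$ be weakly convex polynomials, and let $f_1$ have an affine minorant. If* (P) *is feasible and bounded below, then it has an optimal solution $x^*$. For rational data, $x^*$ can be chosen so that*

$$
\|x^*\|\le2^{L^{\omega}},
$$

*where $\omega$ is an absolute constant. It can also be chosen so that $\|x^*\|\le2^{L_0^{\omega(d)}}$, where $\omega(d)$ depends only on $d$.*

**Proof:** By Lemma 5 and (F3), there is a controlled $\gamma$ such that some feasible point has objective value at most $\gamma$. We show that every feasible $\bar x$ with $f_0(\bar x)\le\gamma$ can be replaced by a feasible point of norm at most $C$ whose objective value is no larger. A minimizer over the feasible points in the closed ball of radius $C$ is then optimal. This gives the first two assertions, and the third follows by using Lemma 2 in place of Lemma 1.

Put $\bar u:=W\bar x$ and $\bar t:=y(\bar x)$. On the polyhedron

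$$
\{x:\ Ax\le b,\ Wx=\bar u,\ y(x)=\bar t\}
$$

both $r_0$ and $f_1$ are constant. So all its points are feasible, and $q_0$ is bounded below on it. By Lemma 4, $q_0$ is minimized there at $\Lambda(\bar u,\bar t)$ for a controlled affine map $\Lambda$. Define

$$
\Pi:=\{(u,t):\ A\Lambda(u,t)\le b,\ W\Lambda(u,t)=u,\ y(\Lambda(u,t))=t\},
$$

$$
\Omega:=\{(u,t)\in\Pi:\ p(u)\le t\}.
$$

Then $\Pi\subseteq E\times\Re$ is a controlled polyhedron. For $(u,t)\in\Omega$, the point $\Lambda(u,t)$ is feasible and has objective value

$$
F(u,t):=r_0(u)+q_0(\Lambda(u,t))=r_0(u)+q(u)+\ell(u)t+\lambda t^2,
$$

where the quadratic function $q$, the affine function $\ell$ and the number $\lambda$ are controlled. Thus $F$ is bounded below on $\Omega$. Also $(\bar u,\bar t)\in\Omega$ and $F(\bar u,\bar t)\le f_0(\bar x)\le\gamma$. It suffices to find a point of $\Omega$ of norm at most $C$ at which $F\le F(\bar u,\bar t)$.

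We have $r_0(\bar u)\le C_1(1+\|\bar u\|^2+\bar t^{\,2})$ and $0\le p(\bar u)\le\bar t$. Applying (3.2) with $C_1(1+K^2)$ in place of $K$ gives $K^2\|\bar u\|^2\le\bar t^{\,2}+C\bar t+C$. Hence for every $K$ there is a $C$ with

$$
K\|\bar u\|\le\bar t+C. \tag{3.8}
$$

Write $\Pi$ as a controlled system of inequalities $a_i^Tu+\alpha_it\le\beta_i$.

**Case 1.** Some $\alpha_i$ is positive, or $\lambda>0$. A positive controlled number is at least $1/C$. If $\alpha_i>0$, the $i$th inequality gives

$$
\bar t\le C_2(1+\|\bar u\|).
$$

If $\lambda>0$, then $F(\bar u,\bar t)\le\gamma$ and $r_0\ge-C$ imply

$$
\bar t^{\,2}\le C(1+\|\bar u\|)^2+C(1+\|\bar u\|)\,\bar t,
$$

which gives a bound of the same form. Taking $K=2C_2$ in (3.8), we conclude that $(\bar u,\bar t)$ itself has norm at most $C$.

**Case 2.** All $\alpha_i\le0$, and $\lambda\le0$. Put

$$
X:=\{u:\ a_i^Tu\le\beta_i\text{ whenever }\alpha_i=0\},
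$$

$$
\psi(u):=\max\Big\{p(u),\ \max_{i:\,\alpha_i<0}\frac{a_i^Tu-\beta_i}{|\alpha_i|}\Big\},
$$

where an empty maximum is $-\infty$. Then $\Omega=\{(u,t):u\in X,\ t\ge\psi(u)\}$, and in particular $X\subseteq E$. Since $F$ is bounded below on $\Omega$, letting $t\to\infty$ shows that $\lambda=0$ and that $\ell\ge0$ on $X$. With $\Phi(u):=F(u,p(u))$, we therefore have

$$
\Phi(\bar u)\le F(\bar u,\psi(\bar u))\le F(\bar u,\bar t)\le\gamma .
$$

If $u\in X$ and $\Phi(u)\le\gamma$, then $r_0(u)\le C(1+\|u\|^2)$, and (3.2) gives $p(u)\ge\|u\|^2/C-C$. The other terms defining $\psi$ are at most $C(1+\|u\|)$. So there is an $R$ such that

$$
u\in X,\quad\Phi(u)\le\gamma,\quad\max_j|u_j|\ge R\qquad\Longrightarrow\qquad(u,p(u))\in\Omega. \tag{3.9}
$$

If $\max_j|\bar u_j|<R$, the point $(\bar u,\psi(\bar u))$ is as required. Otherwise choose $j$ and $\epsilon\in\{-1,1\}$ with $\epsilon\bar u_j\ge R$, and let $X':=\{u\in X:\epsilon u_j\ge R\}$. By (3.9), every value of $\Phi$ on $X'$ either exceeds $\gamma$ or is a value of $F$ on $\Omega$. Thus $\Phi$ is bounded below on $X'$.

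Lemma 6 gives a $u'\in X'$ with $\|u'\|\le C$ and $\Phi(u')\le\Phi(\bar u)$. By (3.9) and (F3), the point $(u',p(u'))$ is as required. **Q.E.D.**

Optimal solutions can be irrational, but they now have short rational approximations.

**Corollary 1** *Suppose that the assumptions of Theorem 1 hold, that the data are rational, and that the infimum $f^*$ is finite. For every $\varepsilon\in(0,1)$ there is a rational $\hat x$, of binary length polynomial in $L$ and $\log(1/\varepsilon)$, with*

$$
A\hat x\le b,\qquad f_1(\hat x)\le\varepsilon,\qquad f_0(\hat x)\le f^*+\varepsilon .
$$

**Proof:** The point $x^*$ lies in the polytope $\{x:Ax\le b,\ |x_j|\le C\text{ for all }j\}$. The vertices of this polytope are controlled, and $f_0$ and $f_1$ have controlled Lipschitz constants on it. Write $x^*$ as a convex combination of at most $n+1$ vertices. Round the weights to polynomially many binary digits, keeping them nonnegative with sum one. **Q.E.D.**

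Weak convexity cannot simply be dropped for either function in Theorem 1. The polynomial $g=(x_1x_2-1)^2+x_1^2$ does not attain its infimum, and neither does $x_3$ subject to $g\le x_3$, although $g-x_3$ has an affine minorant. Among weakly convex constraints, the affine minorant is necessary in the following sense.

**Theorem 2** *Let $f$ be any weakly convex polynomial on $\Re^n$ without an affine minorant. Then there is a problem in the variables $(x,y,w)\in\Re^{n+2}$ whose infimum is finite and not attained, whose objective is a weakly convex polynomial of degree at most four, and whose constraints are $f(x)\le y$ and linear ones.*

**Proof:** We use the notation (2.1). Condition (b) of Lemma 3 fails for some $v\in V$.

**Case 1.** $v^THv<0$. Scale $v$ so that $v^THv=-1$, and restrict $x$ to the line $x=tv$ by linear equations. With $z:=t\,c^Tv+c_0-y$, the constraint $f(x)\le y$ reads $z\le t^2$. Add the linear constraint $z\ge0$, and minimize

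$$
(t^2+w^2)^2-z^2-4tw+2=(t^4-z^2)+2(tw-1)^2+w^4 .
$$

The left side is a convex quartic plus a quadratic function. The right side is positive on the feasible set, and tends to zero along $(t,w,z)=(k,1/k,k^2)$.

**Case 2.** $v^THv=0$ and $Hv\ne0$. Choose $e$ with $2v^THe=1$; it is linearly independent of $v$. Restrict $x$ to the plane $x=tv+\sigma e$, and put $s:=\sigma+c^Tv$. On this plane $f=ts+\phi(s)$ for a polynomial $\phi$. Impose $y=\phi(0)-1$. Then no feasible point has $s=0$, while every $s\ne0$ is feasible for a suitable $t$. So $s^2$ has the unattained infimum zero. **Q.E.D.**

With two nonlinear constraints, attainment may fail [6, Example 2]. Even when it holds, the solution bound may fail.

**Example 1.** For $x=(x_0,\dots,x_n)$ let

$$
g(x):=(\|x\|^2-1)^2+(x_1-\tfrac12)^2+\sum_{i=1}^{n-1}(x_{i+1}-x_i^2)^2 .
$$

Its zeros are the two unit vectors with $x_i=2^{-2^{i-1}}$ for all $i\ge1$. The smallest eigenvalue of $\nabla^2g(x)$ is at least $4\|x\|^2-4-4\|x\|\ge-5$, so $g+3\|x\|^2$ is convex. The functions $\|x\|^2+t^2\pm tx_n$ are also convex. Hence the problem

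$$
\begin{array}{ll}\text{minimize} & z-4\|x\|^2-t^2\\ \text{subject to} & g(x)+4\|x\|^2+t^2+(tx_n-1)\le z,\\ & g(x)+4\|x\|^2+t^2-(tx_n-1)\le z\end{array}
$$

has a quadratic objective, two convex quartic constraints, and length $O(n)$. Minimizing over $z$ leaves $g(x)+|tx_n-1|$. The infimum zero is attained, and every optimal solution has $t=2^{2^{n-1}}$.

## 4 Objective function with one negative square

We now allow any number of constraints and require them to be convex polynomials. Luo and Zhang [6, Section 4] asked whether attainment survives when the Hessian of a quadratic objective has only one negative eigenvalue. They proved that it does for quasi-convex objectives and convex quadratic constraints. In general it does not [1, Section 3].

The quasi-convex case extends to all closed convex sets without flat asymptotes [7]. For rational convex quadratic constraints, it also suffices that a rational quadratic objective be bounded above on the feasible set [2]. The results below assume neither quasi-convexity nor an upper bound.

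We use the theorem of Belousov and Klatte [1, Theorem 3]: a convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there. It has the following known consequence, which extends [6, Corollary 1].

**Lemma 7** *If $X$ is defined by finitely many convex polynomial inequalities and $T$ is an affine map, then $T(X)$ is closed.*

**Proof:** For $z$ in the closure of $T(X)$, the convex polynomial $\|T(x)-z\|^2$ has infimum zero on $X$, and this infimum is attained. **Q.E.D.**

**Theorem 3** *Let $f_1,\dots,f_m$ be convex polynomials, and let $f_0=g-\tau^2$, where $\tau$ is affine and $g$ is a weakly convex polynomial bounded below on $\Re^n$. If* (P) *is feasible and bounded below, then it has an optimal solution.*

**Proof:** Apply Lemma 3 to $g$, with the notation of its proof. The function $g$ is affine along $V\cap\ker H$ and bounded below, so it is constant along this subspace. Thus $g$ is $r(s)$ plus a quadratic function of $(s,v)$ whose Hessian in $v$ is positive definite. Completing the square in $v$ gives

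$$
f_0=\rho(s)+\|\xi\|^2-\tau^2,
$$

where $s$, $\xi$ and $\tau$ are affine in $x$. The polynomial $\rho$ differs from $r$ by a quadratic function. By Lemma 1, $\rho(s)-K\|s\|^2$ is bounded below on $V^\perp$ for every $K$.

Let $D$ be the image of the feasible set under $x\mapsto(s,\xi,\tau)$. It is convex, and it is closed by Lemma 7. Take a minimizing sequence $z^k=(s^k,\xi^k,\tau^k)$ in $D$. If it has a bounded subsequence, we are done. Otherwise we may assume that $\|z^k\|\to\infty$ and $z^k/\|z^k\|\to e$. Then $e$ is a recession direction of $D$.

Since $\rho(s^k)=O(\|z^k\|^2)$, the growth of $\rho$ gives $e=(0,\bar\xi,\bar\tau)$. Since $\rho$ is bounded below, $\|\bar\xi\|\le|\bar\tau|$. Since the objective is bounded below on the rays in $D$ with direction $e$, we also have $\|\bar\xi\|\ge|\bar\tau|$. After rotating $\xi$ and changing the sign of $\tau$ if necessary, we may assume that $\bar\tau>0$ and $\bar\xi=(\bar\tau,0,\dots,0)$.

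Write $\xi=(\xi_1,w)$, $\alpha:=\xi_1+\tau$ and $\beta:=\xi_1-\tau$. Then

$$
f_0=\rho(s)+\|w\|^2+\alpha\beta .
$$

Along $e$, the coordinate $\alpha$ increases while $s$, $w$ and $\beta$ stay fixed. Boundedness from below therefore implies $\beta\ge0$ on $D$.

Along the minimizing sequence we have $\alpha^k\to\infty$, so $\alpha^k\beta^k\ge0$ for large $k$. It follows that $s^k$, $w^k$ and $\alpha^k\beta^k$ are bounded, and that $\beta^k\to0$. Passing to a subsequence, let $(s^k,w^k)\to(s^*,w^*)$. Then $\rho(s^*)+\|w^*\|^2$ is at most the infimum of (P).

By Lemma 7, the image of the feasible set under $x\mapsto(s,w,\beta)$ is closed. So some feasible point has $(s,w,\beta)=(s^*,w^*,0)$, and this point is optimal. **Q.E.D.**

For quadratic objectives, this completes the list of cases in which attainment is guaranteed by the objective alone.

**Theorem 4** *Let $f_0(x)=x^TQx+c^Tx+c_0$ on $\Re^n$, with $Q$ symmetric. The following are equivalent.*

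(a) *One of these conditions holds:*

- (i) *$Q$ is positive semidefinite;*
- (ii) *$c$ lies in the range of $Q$, and $Q$ has exactly one negative eigenvalue, counted with multiplicity;*
- (iii) *$c$ lies in the range of $Q$, and $Q$ is negative semidefinite.*

(b) *For every $k\ge0$, the function $(x,s)\mapsto f_0(x)$ attains its infimum on every nonempty subset of $\Re^n\times\Re^k$ that is defined by finitely many convex polynomial inequalities and on which the function is bounded below.*

(c) *The same holds for $k=1$ and sets defined by two convex quadratic inequalities together with linear equations.*

**Proof:** Assume (a). In case (i), statement (b) is the theorem of Belousov and Klatte. In case (ii), $f_0=\|\xi\|^2-\tau^2+\text{const}$ with $\xi$ and $\tau$ affine, so Theorem 3 applies. In case (iii), $f_0=\text{const}-\|T(x)\|^2$ with $T$ affine. The image of the feasible set under $T$ is then bounded, and it is closed by Lemma 7. Thus (a) implies (b). Clearly (b) implies (c).

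Suppose that (a) fails, so that $Q$ has a negative eigenvalue. We claim that there is an affine plane in $\Re^n$, with affine coordinates $(z,t)$, on which $f_0=z-t^2$.

**Case 1.** $c$ is not in the range of $Q$. Choose $e\in\ker Q$ with $c^Te=1$, and $v$ with $v^TQv=-1$. Then $f_0(\sigma e+tv)=z-t^2$, where $z:=\sigma+t\,c^Tv+c_0$.

**Case 2.** $c$ is in the range of $Q$. Then $Q$ has at least two negative eigenvalues and at least one positive eigenvalue. In suitable affine coordinates, $f_0$ is $\zeta_1\zeta_2-\zeta_3^2$ plus a constant and a quadratic form in the remaining coordinates. Set $\zeta_2=1$, set the remaining coordinates to zero, and absorb the constant into $\zeta_1$.

This proves the claim. Restrict $x$ to this plane, introduce a scalar variable $s$, and impose the two convex quadratic constraints

$$
t^2+s^2+(ts-1)\le z,\qquad t^2+s^2-(ts-1)\le z .
$$

On the feasible set, $f_0\ge s^2+|ts-1|>0$. Along the feasible points $(t,s,z)=(j,\,1/j,\,j^2+j^{-2})$ we have $f_0\to0$. Hence (c) fails. **Q.E.D.**

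A nonconvex quadratic function that is quasi-convex on a convex set with nonempty interior satisfies (ii); see [6, Lemma 6]. After restriction to the affine hull of the polyhedron, Theorem 4 therefore contains [6, Theorem 3]. It also covers an objective such as $x_1x_2+x_3^2$ on feasible sets where this function is neither quasi-convex nor bounded above.

## 5 Conclusions

We have shown that the Frank-Wolfe theorem with one nonlinear constraint holds for weakly convex polynomials, provided that the constraint function has an affine minorant. For rational data, every feasible problem in this class with finite infimum has an optimal solution of singly exponential norm. The minorant is necessary in the sense of Theorem 2, and the bound does not extend to two nonlinear constraints. For arbitrary convex polynomial systems with auxiliary variables, a quadratic objective with exactly one negative eigenvalue attains every finite infimum if and only if its linear term lies in the range of its Hessian.

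Theorem 1 reduces the problem to one over an explicit ball. It does not provide an efficient algorithm, and the class contains NP-hard quadratic programs.

Two questions remain open. First, Lemma 2 removes $\kappa$ from the bound at the price of an exponent that depends on the degree, and we do not know whether an absolute exponent is possible. Second, Theorem 3 is only qualitative. It would be useful to have a solution bound in that setting when the number of nonlinear constraints is fixed.
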